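# A Short Convergence Proof for the Modified Fixed-Point Iteration for Discrete Algebraic Riccati Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dai and Bai proposed a fixed-point iteration for $X=A^T(X^{-1}+R)^{-1}A+Q$ in which one inversion is replaced by a Schulz step. We derive its convergence theory from a single sum-of-squares identity. As in their theorem, $Q$ is positive definite, $R$ is positive semidefinite, the positive definite solution exists and is unique, and the iteration starts at $Q$. We prove monotone convergence and show that their upper bound on the R-convergence factor is always attained. Their explicit error estimate is false as printed, because two constants lack square roots. We give a scalar counterexample and prove the corrected estimate without any smallness condition. It contains the printed estimate whenever both constants are at least one.

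*Mathematics subject classification:* 15A24, 65F30.

*Key words:* Discrete algebraic Riccati equation, Schulz iteration, Monotone convergence, R-convergence factor.

## 1. Introduction

Let $A,Q,R$ be real $n\times n$ matrices, with $Q$ symmetric positive definite and $R$ symmetric positive semidefinite. We study the *discrete algebraic Riccati equation* (**DARE**)

$$X=A^T(X^{-1}+R)^{-1}A+Q, \tag{1.1}$$

and assume throughout that it has a unique symmetric positive definite solution $X_\star$. This holds in the usual setting of linear-quadratic control, where $R=BB^T$ and $(A,B)$ is stabilizable; see [6].

Komaroff [5] analyzed the fixed-point iteration

$$X_0=Q,\qquad X_{k+1}=A^T(X_k^{-1}+R)^{-1}A+Q. \tag{1.2}$$

Its R-convergence factor is at most the squared spectral radius of the closed-loop matrix $(I+RX_\star)^{-1}A$; see [3], and [1] for extensions. For the related equation $X+A^TX^{-1}A=Q$, Zhan [10] and Guo and Lancaster [4] avoided inversion by using the Schulz iteration [9]. Dai and Bai [3] applied this device to (1.2) and obtained the *modified fixed-point iteration*

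$$\begin{cases}X_{k+1}=A^TY_kA+Q,\\ Y_{k+1}=Y_k\big(2I-(X_{k+1}^{-1}+R)Y_k\big),\end{cases}\qquad X_0=Q,\quad Y_0=(Q^{-1}+R)^{-1}. \tag{1.3}$$

Their main convergence result [3, Theorem 4.1] asserts (i) monotone convergence, (ii) an explicit error estimate under smallness conditions, and (iii) the same bound on the R-convergence factor as for (1.2). Its proof, the only one known to us, introduces three remainder matrices, estimates each of them, and then controls an accumulated sum of remainders.

Our purpose is to replace these estimates by one identity, which writes the error as a sum of three positive semidefinite matrices. Their signs give (i), their norms give (ii), and the leading term gives (iii). We prove (i) as stated and strengthen (iii) to an equality. Part (ii) cannot be proved as printed, since it is false. We prove it with the missing square roots restored and the smallness conditions removed.

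The identity is a completion of squares, a classical technique for Riccati equations; see [6], [2, Lemma 2.2] and, for a different inexact iteration, [7]. The induction in (i) follows the pattern of [3, 10], and the scalar recursion that ends (ii) is taken from [3]. The change of norm in (iii) is the standard argument for Ostrowski's theorem [8, Section 10.1]. Our contribution is the particular identity and its use for all three parts. The proofs do not rely on any result from these works.

Section 2 proves the identity, and Section 3 proves the convergence theorem. Section 4 gives the counterexample, and Section 5 contains concluding remarks.

## 2. An Identity for the Schulz Step

We write $\|\cdot\|$ for the spectral norm, $\rho(\cdot)$ for the spectral radius, and $\preceq$ for the positive semidefinite order. Congruence preserves this order, and inversion reverses it on positive definite matrices. Also, $0\preceq U\preceq V$ implies $\|U\|\le\|V\|$, and bounded monotone sequences converge.

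For $X\succ0$ and $Y\in\mathbf R^{n\times n}$, put

$$\Gamma(X)=(X^{-1}+R)^{-1},\qquad \Phi(X,Y)=Y+Y^T-Y^T(X^{-1}+R)Y.$$

For symmetric $Y$, the matrix $\Phi(X,Y)$ is one Schulz step from $Y$ towards $\Gamma(X)$. In particular, $\Phi(X,\Gamma(X))=\Gamma(X)$.

**Lemma 2.1.** *Let $X,Z\succ0$, $Y\in\mathbf R^{n\times n}$ and $S=(I+RZ)^{-1}$, so that $\Gamma(Z)=ZS$. Then*

$$\Gamma(Z)-\Phi(X,Y)=S^T(Z-X)S+(Y-XS)^TX^{-1}(Y-XS)+(Y-ZS)^TR(Y-ZS). \tag{2.1}$$

*Consequently,*

$$X\preceq Z\quad\Longrightarrow\quad\Phi(X,Y)\preceq\Gamma(Z). \tag{2.2}$$

*Proof.* On expanding the right side of (2.1), the terms $S^TXS$ cancel, leaving

$$S^TZ(I+RZ)S-Y^T(I+RZ)S-S^T(I+RZ)^TY+Y^T(X^{-1}+R)Y.$$

This is the left side, because $(I+RZ)S=I$ and $S^TZ=\Gamma(Z)$. □

## 3. The Convergence of the Modified Fixed-Point Iteration

From now on, let $Y_\star=\Gamma(X_\star)$, $S=(I+RX_\star)^{-1}$ and $K=SA$. Put

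$$\theta=\|K\|,\qquad \theta_\star=\rho(K),\qquad \varkappa=\|S\|,\qquad \psi=\max\{\theta,\varkappa\},$$

$$\omega=\|A\|,\qquad\gamma=\|R\|,\qquad\tau=\|Q^{-1}\|,\qquad\tau_\star=\|X_\star^{-1}\|.$$

In [3], $\theta$ is denoted by æ. The remaining constants are needed only for part (ii). Fix any $\epsilon\ge\|X_\star-X_0\|$ and $\upsilon\ge\|Y_\star-Y_0\|$. For each of the two pairs $(p,s)=(\omega,\theta)$ and $(p,s)=(1,\varkappa)$, set

$$u=p^2(\tau_\star+\gamma),\qquad w=\tau s^2,\qquad c=p\tau(p\tau_\star\upsilon+2s),$$

$$\delta=\max\Big\{0,\ \tfrac12\Big(\sqrt{(u-w)^2+c^2}-u-w\Big)\Big\}.$$

Let $\alpha$ be the larger of the two values of $u+\delta$, and $\beta$ the larger of the two values of $w+\delta$. These positive numbers are exactly the constants $\alpha,\beta$ of [3]. Since $4(u+\delta)(w+\delta)=(u+w+2\delta)^2-(u-w)^2\ge c^2$, both pairs satisfy

$$u\le\alpha,\qquad w\le\beta,\qquad c\le2\sqrt{\alpha\beta}. \tag{3.1}$$

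**Theorem 3.1.** *Let $Q\succ0$ and $R\succeq0$, and let $X_\star$ be the unique symmetric positive definite solution of the DARE (1.1). Then the iteration (1.3) is well defined and has the following properties.*

(i) *For all $k\ge0$,*

$$Q\preceq X_k\preceq X_{k+1}\preceq X_\star,\qquad Y_0\preceq Y_k\preceq Y_{k+1}\preceq Y_\star.$$

*Moreover, $X_k\to X_\star$ and $Y_k\to Y_\star$.*

(ii) *For any $a\ge\sqrt\alpha$ and $b\ge\sqrt\beta$, and all $k\ge1$,*

$$\|X_\star-X_{k+1}\|\le\varrho^{2(k-1)}(a+b\omega^2)^2\upsilon^2+\theta^2\|X_\star-X_k\|, \tag{3.2}$$

*where $\varrho=(1+a/b)\big((a\upsilon+b\epsilon)b+\psi^2\big)$.*

(iii) *The convergence is at least R-linear, with*

$$\lim_{k\to\infty}\|X_\star-X_k\|^{1/k}=\theta_\star^2<1.$$

*Proof.* Set $Y_{-1}=Y_0$. The iterates are symmetric, so $Y_k=\Phi(X_k,Y_{k-1})$ for $k\ge0$.

(i) We show by induction that

$$Y_k\succ0,\qquad Q\preceq X_k\preceq X_\star,\qquad X_k\preceq X_{k+1}.$$

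This is clear for $k=0$. If it holds for $k$, then $X_{k+1}\succ0$, and (2.2) gives both $Y_k\preceq Y_\star$ and $Y_k\preceq\Gamma(X_{k+1})$. The first inequality yields $X_{k+1}\preceq X_\star$. The second yields

$$Y_{k+1}-Y_k=Y_k\big(Y_k^{-1}-\Gamma(X_{k+1})^{-1}\big)Y_k\succeq0.$$

Hence $Y_{k+1}\succ0$ and $X_{k+1}\preceq X_{k+2}$. This completes the induction and proves the inequalities in (i).

The two sequences therefore have positive definite limits $X$ and $Y$. By (1.3), $Y=\Gamma(X)$ and $X=A^TYA+Q$. Uniqueness gives $X=X_\star$ and $Y=Y_\star$.

(ii) Put $E_k=X_\star-X_k$ and $F_k=Y_\star-Y_k$, with norms $e_k$ and $f_k$. By (i), $e_k\le\epsilon$ and $f_k\le\upsilon$. For $k\ge0$ we have $E_{k+1}=A^TF_kA$, and (2.1) with $(X,Y,Z)=(X_k,Y_{k-1},X_\star)$ reads

$$F_k=S^TE_kS+(E_kS-F_{k-1})^TX_k^{-1}(E_kS-F_{k-1})+F_{k-1}RF_{k-1}. \tag{3.3}$$

By (i), $\|X_k^{-1}\|\le\tau$. Since $X_k^{-1}=X_\star^{-1}+X_k^{-1}E_kX_\star^{-1}$, we also have $\|X_k^{-1}\|\le\tau_\star+\tau\tau_\star e_k$.

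Let $P=A$ or $P=I$, so that $(p,s)=(\|P\|,\|SP\|)$ is one of the two pairs above. With $\chi_k=af_{k-1}+be_k$, (3.3) gives

$$\begin{aligned}
\|P^TF_kP\|&\le s^2e_k+\|X_k^{-1}\|(se_k+pf_{k-1})^2+\gamma p^2f_{k-1}^2\\
&\le s^2e_k+uf_{k-1}^2+cf_{k-1}e_k+we_k^2\\
&\le s^2e_k+\chi_k^2.
\end{aligned}$$

In the middle step we expanded the square. For the term $p^2f_{k-1}^2$ we used the second bound on $\|X_k^{-1}\|$ and $f_{k-1}\le\upsilon$; for the other two terms we used the first bound. The last step is (3.1). Thus

$$e_{k+1}\le\theta^2e_k+\chi_k^2,\qquad f_k\le\varkappa^2e_k+\chi_k^2. \tag{3.4}$$

Since $\chi_k\le a\upsilon+b\epsilon$ and $e_k\le\chi_k/b$, it follows that

$$\chi_{k+1}\le(a+b)(\chi_k^2+\psi^2e_k)\le\varrho\chi_k.$$

As $e_1\le\omega^2f_0$, we have $\chi_1\le(a+b\omega^2)\upsilon$. The first inequality of (3.4) now gives (3.2).

(iii) Let $M=AS$, so that $\rho(M)=\rho(SA)=\theta_\star$. Substituting $E_k=A^TF_{k-1}A$ into (3.3) and using $\|X_k^{-1}\|\le\tau$, we get

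$$F_k=M^TF_{k-1}M+O(f_{k-1}^2).$$

Given $r>\theta_\star$, scale the Jordan form of $M$ to obtain a nonsingular complex matrix $T$ with $\|T^{-1}MT\|<r$. In the norm $|F|=\|T^*FT\|$,

$$|F_k|\le\big(\|T^{-1}MT\|^2+O(f_{k-1})\big)|F_{k-1}|\le r^2|F_{k-1}|$$

for all large $k$, because $f_k\to0$. Hence $f_k$ and $e_k$ are $O(r^{2k})$, and so $\limsup e_k^{1/k}\le\theta_\star^2$. This is the bound asserted in [3], and it settles the case $\theta_\star=0$.

If $\theta_\star>0$, take a unit eigenvector $z$ of $K=SA$ whose eigenvalue has modulus $\theta_\star$. Then $Az\ne0$. Dropping the last two terms of (3.3) gives $E_{k+1}\succeq K^TE_kK$. Since $E_0=A^TY_\star A$,

$$e_k\ge z^*E_kz\ge\theta_\star^{2k}(Az)^*Y_\star(Az)>0.$$

Therefore $\liminf e_k^{1/k}\ge\theta_\star^2$, and $e_k\to0$ forces $\theta_\star<1$. □

We now compare part (ii) with the printed statement. With $\varphi=\|(I+RQ)^{-1}\|$, [3, Theorem 4.1(ii)] asserts (3.2) for $(a,b)=(\alpha,\beta)$ under the conditions

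$$(\alpha+\beta)\psi^2<1,\qquad
\epsilon<\frac{1-(\alpha+\beta)\psi^2}{(\alpha+\beta)(\varkappa\varphi+\beta)},\qquad
\upsilon<\frac{1-(\alpha+\beta)\psi^2}{(\alpha+\beta)(\alpha+\beta\omega^2)}. \tag{3.5}$$

If $\alpha,\beta\ge1$, Theorem 3.1 proves this assertion, even without (3.5). That case can always be reached by a change of units: replacing $(Q,R,\epsilon,\upsilon)$ by $(tQ,R/t,t\epsilon,t\upsilon)$, with $t>0$, multiplies the solution and all iterates by $t$ and divides $\alpha,\beta$ by $t$. Without such a normalization the assertion can fail, as Section 4 shows. The accompanying claim that convergence is at least linear always holds in the R-linear sense, by (iii).

Lemma 2.1 also yields the other convergence theorem of Dai and Bai [3, Theorem 3.1], again with the exact R-convergence factor.

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, the iterates of (1.2) increase to $X_\star$. Their errors $e_k=\|X_\star-X_k\|$ satisfy $\lim e_k^{1/k}=\theta_\star^2$ and*

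$$e_{k+1}\le\theta^2(1+\gamma e_0q^k)e_k,\qquad q=\theta^2(1+\gamma e_0).$$

*Proof.* Since $\Gamma$ preserves order, $Q\preceq X_k\preceq X_{k+1}\preceq X_\star$ by induction, and the limit is $X_\star$ by uniqueness. Apply (2.1) with $X=X_k$ and $Z=X_\star$, first for $Y=\Gamma(X_k)$ and then for $Y=X_kS$. Since $\Phi(X_k,X_kS)\preceq\Gamma(X_k)$ by (2.2), the errors $E_k=X_\star-X_k$ satisfy

$$K^TE_kK\preceq E_{k+1}\preceq K^T(E_k+E_kRE_k)K.$$

Thus $e_{k+1}\le\theta^2(1+\gamma e_k)e_k\le qe_k$. This gives $e_k\le q^ke_0$, and then the stated estimate. The argument for Theorem 3.1(iii), with $(E_k,K)$ in place of $(F_k,M)$, gives the limit. □

## 4. A Numerical Example

The following example disproves [3, Theorem 4.1(ii)] as printed.

**Example 4.1.** Take $n=1$, $A=1/2$, $R=0$ and $Q=300$. Since $A$ is stable, the stabilizability and detectability assumptions of [3] hold. We have

$$X_\star=Y_\star=400,\qquad X_0=Y_0=300,\qquad X_1=375,\qquad Y_1=360,\qquad X_2=390.$$

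Here $\theta=\omega=1/2$, $\varkappa=\varphi=\psi=1$, $\gamma=0$, $\tau=1/300$ and $\tau_\star=1/400$. With $\epsilon=\upsilon=100$,

$$\alpha=\frac{\sqrt{82}-1}{2400},\qquad\beta=\frac{\sqrt{82}+1}{2400},\qquad\alpha+\beta<0.008.$$

Both fractions in (3.5) exceed $0.992/(0.008\cdot1.008)>120$, so all three conditions hold. Yet (3.2) with $(a,b)=(\alpha,\beta)$ and $k=1$ would give

$$10\le(\alpha+\beta/4)^2\cdot100^2+\frac{25}{4}<0.64+6.25,$$

which is false. By continuity, with $\epsilon$ and $\upsilon$ equal to the initial errors, the failure persists for all sufficiently small $R>0$.

The error enters just before [3, (4.13)]. There the quadratic form $uf^2+cfe+we^2$ is bounded by $(\alpha f+\beta e)^2$, whereas (3.1) justifies $(\sqrt\alpha f+\sqrt\beta e)^2$.

## 5. Concluding Remarks

Identity (3.3) shows why the Schulz step does not change the R-convergence factor. Its first term is the linearization of the exact iteration, and its other two terms are positive semidefinite and of second order. Hence, under the assumptions of Theorem 3.1, both (1.2) and (1.3) have factor exactly $\rho((I+RX_\star)^{-1}A)^2$.

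Bounding the remainder relative to the current error also closes a gap in the original proof of (iii). The final estimate there contains a positive additive term independent of $k$, whose $k$th root tends to one. No such term arises here. The eigenvalue bounds in [3, Section 2] are independent of the convergence theory and have not been considered.

## References

[1] C.-Y. Chiang, The convergence analysis of an accelerated iteration for solving algebraic Riccati equations, arXiv:2110.11706.

[2] C.-Y. Chiang and H.-Y. Fan, An efficient iteration for the extremal solutions of discrete-time algebraic Riccati equations, arXiv:2111.08923.

[3] H. Dai and Z.-Z. Bai, On eigenvalue bounds and iteration methods for discrete algebraic Riccati equations, *J. Comput. Math.*, 29 (2011), pp. 341-366.

[4] C.-H. Guo and P. Lancaster, Iterative solution of two matrix equations, *Math. Comp.*, 68 (1999), pp. 1589-1603.

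[5] N. Komaroff, Iterative matrix bounds and computational solutions to the discrete algebraic Riccati equation, *IEEE Trans. Automat. Control*, 39 (1994), pp. 1676-1678.

[6] P. Lancaster and L. Rodman, Algebraic Riccati Equations, The Clarendon Press, Oxford, 1995.

[7] H. Na and D. Lee, Geometric convergence of a single-loop actor-critic iteration for discrete-time LQR, arXiv:2612.43293.

[8] J.M. Ortega and W.C. Rheinboldt, Iterative Solution of Nonlinear Equations in Several Variables, SIAM, Philadelphia, PA, 2000.

[9] G. Schulz, Iterative Berechnung der reziproken Matrix, *Z. Angew. Math. Mech.*, 13 (1933), pp. 57-59.

[10] X.-Z. Zhan, Computing the extremal positive definite solutions of a matrix equation, *SIAM J. Sci. Comput.*, 17 (1996), pp. 1167-1174.
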